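\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\title{Stochastic Mortality and Healthcare under Epstein-Zin Preferences:\\ Well-Posedness and Existence of Optimal Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

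\begin{document}
\maketitle

\begin{abstract}
This paper solves the consumption, investment, and healthcare problem of Aurand and Huang when the controlled mortality rate receives Brownian shocks, possibly correlated with the stock. Preferences are of Epstein-Zin type, with elasticity of intertemporal substitution $\psi>1$ and risk aversion $\gamma\ge 1/\psi$, $\gamma\neq1$. Utility is defined for every plan by a variational formula, as a limit over finite horizons, and it agrees with theirs on the strategies that their main theorem admits. Except when two explicit constants vanish together, an explicit function of one variable decides among three outcomes: the problem is ill-posed; it is well-posed with a unique optimal strategy; or it is well-posed and no optimal strategy exists. The last outcome occurs, and only for $\gamma>1$. The result needs neither a positive Merton consumption rate nor a cap on the efficacy of healthcare, and it imposes no transversality condition on strategies. Under the assumptions of Aurand and Huang, their solution is recovered as the shocks vanish.
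\end{abstract}

\textbf{MSC (2020):} 91G10, 93E20.

\section{Introduction}

Gompertz' law \cite{Gompertz} says that the logarithm of adult mortality rises linearly with age. It describes a trend, around which mortality fluctuates; indeed, forecasts in the tradition of Lee and Carter \cite{LC} drive log-mortality by a random walk with drift. An agent who buys healthcare can therefore influence her future mortality, but cannot foresee it.

Guasoni and Huang \cite{GH} made the trend controllable: spending a fraction $h$ of wealth on healthcare lowers the growth rate of mortality from $\beta$ to $\beta-g(h)$. Aurand and Huang \cite{AH} carried this model over to Epstein-Zin preferences, with risk aversion $\gamma$ and elasticity of intertemporal substitution (EIS) $\psi$. Their main result, \cite[Theorem 4.1]{AH}, gives the value function and an optimal strategy for $\psi>1$ and $\gamma>1/\psi$. It rests on four restrictions:
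\begin{itemize}
\item[(a)] mortality has no noise;
\item[(b)] the Merton consumption rate $k$, defined in \eqref{k} below, is positive;
\item[(c)] the efficacy of healthcare is capped by $g((g')^{-1}(\psi-1))<\beta$;
\item[(d)] competing strategies must be \emph{permissible}, which requires integrability and transversality conditions and an a priori bound on the utility process.
\end{itemize}

The infinite-horizon Epstein-Zin theory has since advanced considerably. Write $\theta:=\frac{1-\gamma}{1-1/\psi}$. Herdegen, Hobson, and Jerome \cite{HHJ} treat all attainable consumption streams in a Black-Scholes market for $\theta\in(0,1)$, and Shigeta \cite{Shigeta} constructs utility for $\theta<0$ as a limit over finite horizons. Incomplete markets with an exogenous scalar factor are treated by Bayraktar and Lawless \cite{BL} for $\theta\in(0,1)$, assuming positive myopic consumption and a recurrence condition, and by Tai \cite{Tai} for $\theta>0$. These two results cover neither a controlled factor nor the case $\gamma,\psi>1$ calibrated in \cite{AH}. On the actuarial side, \cite{HMS} studies consumption under exogenous stochastic mortality, while \cite{HPS} and \cite{FZ} study investment in health capital.

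In this paper, we add Brownian shocks to the mortality of \cite{AH} and solve the resulting problem without (b), (c), or (d). Preferences satisfy
\begin{assump}\label{ass:pref}
$\psi>1$, $\gamma\ge1/\psi$, and $\gamma\ne1$. In particular, $\theta\in(-\infty,0)\cup(0,1]$.
\end{assump}
\noindent Let $\nu>0$ be the volatility of log-mortality. The answer depends on an explicit function $H$, given in \eqref{H}, through the number
\[
p_*:=\inf\{p>0: H(p)\le k\}.
\]
Excluding only the case $k=H'(0)=0$, Theorem~\ref{thm:main} shows that the problem is well-posed if and only if $p_*<\infty$. When it is, an optimal strategy exists if and only if
\[
p_*=0\quad\text{or}\quad H'(p_*)\le\tfrac12\theta\nu^2p_*.
\]
The optimal strategy is then unique. It contains a hedge against mortality risk whenever that risk is correlated with the stock. Under the parameter assumptions of \cite{AH}, we also recover their theorem, both directly at $\nu=0$ and as the limit $\nu\downarrow0$ (Propositions~\ref{prop:nu0} and~\ref{prop:limit}).

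The shocks create two difficulties. First, the arguments of \cite{AH} use the deterministic bound $M_t\le M_0e^{\beta t}$ on the mortality rate $M$. With shocks, the uncontrolled integral $\int_0^tM_s\,ds$ has no positive exponential moment, although its exponential enters the utility when $\gamma>1$. We avoid such moments by factorizing the utility flow of an arbitrary strategy, which reduces verification to the inequalities of Jensen and H\"older. Second, the reduced Hamilton-Jacobi-Bellman (HJB) equation is now of second order, and its gradient term $H$ can be nonconvex and superquadratic. We solve it through a penalization whose solutions yield nearly optimal strategies, whether or not an optimal one exists.

Several ideas come from earlier work. Recursive utility is represented as an optimum over discount rates in \cite{Geoffard,DUW}, and in \cite{MX} for Epstein-Zin preferences. For $\theta<0$, the form we use is the liquidation functional of \cite{AJK}, and taking a limit over finite horizons follows \cite{Shigeta}. Our change of measure and duality bound are in the spirit of \cite{GR,GW}. Sub- and supersolutions are used for consumption problems in \cite{GH,GW,GHH}. The criterion for existence of an optimal strategy was suggested by the threshold for removable singularities in \cite{BV}.

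Section~\ref{sec:EZ} defines preferences. Section~\ref{sec:PF} states the control problem and proves a verification theorem. Section~\ref{sec:main} presents the main results, and Section~\ref{sec:power} applies them to power efficacy functions. Appendix~\ref{sec:proofs} contains the remaining proofs.

\section{Epstein-Zin Preferences with Stochastic Mortality}\label{sec:EZ}

We work on a filtered probability space that satisfies the usual conditions, with $\mathcal F_0$ trivial. It carries Brownian motions $B$ and $W$ with $\langle B,W\rangle_t=\rho t$, where $\rho\in[-1,1]$. Consumption $c$ and healthcare spending $h$ are nonnegative, progressively measurable, and a.s.\ locally integrable. The mortality rate is $M=e^Y$, where
\begin{equation}\label{Y}
dY_t=(\beta-g(h_t))\,dt+\nu\,dW_t,\qquad Y_0=\log m,
\end{equation}
with $m>0$, $\beta\in\R$, and $\nu\ge0$. The model of \cite{AH} has $\nu=0$. Assumption~\ref{ass:pref} and the following one are in force throughout.

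\begin{assump}\label{ass:g}
The function $g:[0,\infty)\to[0,\infty)$ is continuous with $g(0)=0$. On $(0,\infty)$ it is twice differentiable with $g'>0>g''$, $g'(0+)=\infty$, and $g'(\infty)=0$. We write $I:=(g')^{-1}$.
\end{assump}

Let $\delta>0$ be the discount rate and $\zeta\in(0,1)$ the fraction of wealth retained at death. Set
\[
\kappa:=(\psi-1)\frac{1-\zeta^{1-\gamma}}{1-\gamma}>0,\qquad\text{so that}\quad 1-\zeta^{1-\gamma}=\frac{\theta\kappa}{\psi}.
\]
In \cite[Proposition 2.1]{AH}, the time of death is integrated out, which leaves the recursion
\begin{equation}\label{BSDE}
dV_t=-\Big[\frac{\delta c_t^{1-1/\psi}}{1-1/\psi}\big((1-\gamma)V_t\big)^{1-1/\theta}-\theta\Big(\delta+\frac{\kappa}{\psi}M_t\Big)V_t\Big]dt+d(\text{martingale}).
\end{equation}
We start from this reduced form. Its driver is convex in $V$, so it is a supremum of linear drivers indexed by a discount rate. Writing the discounting as a probability density $w$ on the time axis leads to the following definition, which makes sense for every $(c,h)$.

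\begin{definition}\label{def:utility}
Let $\cW$ be the convex set of nonnegative progressively measurable processes $w$ that vanish after some deterministic time and satisfy $\int_0^\infty w_t\,dt=1$ a.s. For a nonnegative progressively measurable $U$, let
\[
\cJ(U):=\sup_{w\in\cW}\Big(\E\int_0^\infty w_t^{1-\theta}U_t^\theta\,dt\Big)^{1/\theta}\in[0,\infty].
\]
The Epstein-Zin utility of $(c,h)$ is
\[
\cV(c,h):=\frac{\cJ(U^{c,h})^\theta}{1-\gamma},\qquad\text{where}\quad U^{c,h}_t:=\delta e^{-\delta t-\frac\kappa\psi\int_0^tM_sds}\,c_t^{1-1/\psi}.
\]
Here negative powers exchange $0$ and $\infty$, $0\cdot\infty=0$, and $w^0=1$.
\end{definition}

The functional $\cJ$ is increasing and positively homogeneous, and $\cV$ is an increasing function of $\cJ$. When $\theta=1$, $\cV$ is time-additive expected utility.

\begin{lemma}\label{lem:J}
Let $L$ be a positive martingale with $L_0=1$; if $\theta>0$, a positive local martingale is also allowed. Let $a>0$ be progressively measurable and locally integrable, and set $A_t:=\int_0^ta_s\,ds$ and $\bar w:=ae^{-A}$.
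\begin{itemize}
\item[(i)] For every progressively measurable $\Xi\ge0$, we have $\cJ(L^{1/\theta}\Xi)\le\E\int_0^\infty L_t\Xi_t\,dt$. Moreover, $\E\int_0^\infty L_t\bar w_t\,dt\le1$.
\item[(ii)] If $\theta>0$ and $\E\int_0^\infty L_t\bar w_t\,dt=1$, then $\cJ(L^{1/\theta}\bar w)=1$.
\item[(iii)] If $\theta<0$ and $\sup_{t\ge0}\E[L_te^{-A_t}a_t^\theta]<\infty$, then $\cJ(L^{1/\theta}\bar w)=1$.
\end{itemize}
In particular, $\cJ(L^{1/\theta}\bar w)=1$ if $L$ is a martingale and $a$ is bounded below by a positive constant.
\end{lemma}

\begin{proof}See Section~\ref{sec:proofJ}.\end{proof}

The next result shows that Definition~\ref{def:utility} extends the utility used in \cite[Theorem 4.1]{AH}.

\begin{proposition}\label{prop:consistent}
Let $\nu=0$. Let $V$ be a c\`adl\`ag solution to \eqref{BSDE} with $(1-\gamma)V>0$ and $\E[\sup_{s\le t}|V_s|]<\infty$ for all $t$. If, for some constant $k_0>0$,
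\begin{equation}\label{AHbound}
V_t\le\delta^\theta k_0^{-\theta}\frac{c_t^{1-\gamma}}{1-\gamma}\qquad\text{for all }t\ge0,
\end{equation}
then $V_0=\cV(c,h)$.
\end{proposition}

\begin{proof}See Section~\ref{sec:proofJ}.\end{proof}

A permissible strategy in \cite[Theorem 4.1]{AH} satisfies \eqref{AHbound} with $k_0$ replaced by $k+\kappa M_t$, where $k>0$; see \cite[Definition 2.3]{AH}. This implies \eqref{AHbound} with $k_0=k$, so the two definitions give such a strategy the same utility.

\section{Problem Formulation}\label{sec:PF}

The market has a safe rate $r$ and a stock with excess return $\mu$, volatility $\sigma>0$, and Sharpe ratio $\lambda:=\mu/\sigma$. If a fraction $\pi$ of wealth is held in the stock, wealth follows
\[
dX_t=X_t(r+\mu\pi_t-h_t)\,dt-c_t\,dt+X_t\sigma\pi_t\,dB_t,\qquad X_0=x>0.
\]
Let $\cA$ be the set of all progressively measurable $(c,\pi,h)$ such that $c,h\ge0$, $\int_0^t(c_s+\pi_s^2+h_s)\,ds<\infty$ a.s.\ for all $t$, and $X\ge0$. The value function is
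\begin{equation}\label{problem}
v(x,m):=\sup_{\cA}\cV(c,h)=\frac{J^*(x,m)^\theta}{1-\gamma},\qquad\text{where}\quad J^*(x,m):=\sup_{\cA}\cJ(U^{c,h}).
\end{equation}
We call the problem \emph{well-posed} at $(x,m)$ if $J^*(x,m)<\infty$. This means $v<\infty$ when $\gamma<1$, and $v<0$ when $\gamma>1$. Strategies that agree $dt\otimes d\P$-a.e.\ are identified.

\subsection{The Reduced Equation}

Put $\alpha:=\nu^2/2$ and $\chi:=\theta/\psi=(1-\gamma)/(\psi-1)$, and define
\begin{equation}\label{k}
k:=\delta\psi+(1-\psi)\Big(r+\frac{\lambda^2}{2\gamma}\Big),\qquad b:=\beta+\frac{1-\gamma}{\gamma}\rho\nu\lambda .
\end{equation}
The constant $k$ is denoted by $k^*$ in \cite{AH}, and $b$ is a risk-adjusted rate of aging. For $p\in\R$, let
\[
\Pi(p):=\frac{\lambda-\chi\rho\nu p}{\gamma},\qquad G(p):=\sup_{h\ge0}\{g(h)p-(\psi-1)h\}.
\]
The supremum has a unique maximizer $\bar h(p)$, equal to $I((\psi-1)/p)$ for $p>0$ and to $0$ otherwise. Now define
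\begin{equation}\label{H}
\begin{split}
H(p)&:=-bp+\chi\alpha\Big(1-\rho^2+\frac{\rho^2}{\gamma}\Big)p^2+G(p)\\
&\phantom{:}=-\beta p+\chi\alpha p^2+\frac{\psi-1}{2}\Big(\gamma\Pi(p)^2-\frac{\lambda^2}{\gamma}\Big)+G(p).
\end{split}
\end{equation}
Since $G'=g\circ\bar h$, we have $H\in C^1(\R)$ with $H(0)=0$ and $H'(0)=-b$, and $H'$ is differentiable on $(0,\infty)$. Explicitly,
\begin{equation}\label{H'}
-H'(p)=\beta-g(\bar h(p))+(1-\gamma)\rho\nu\Pi(p)-\chi\nu^2p .
\end{equation}

Let $\cZ$ be the set of functions $z\in C^2(\R)$ with bounded first derivative; if $\nu=0$, we require only $C^1$. Each $z\in\cZ$ provides a candidate for $J^*$, namely
\[
J^z(x,m):=\delta x^{1-1/\psi}e^{-z(\log m)/\psi}.
\]
The reduced HJB equation for $z$ is
\begin{equation}\label{ODE}
\cR[z](y):=e^{z(y)}-k-\kappa e^y+H(z'(y))-\alpha z''(y)=0,\qquad y\in\R.
\end{equation}
By a \emph{$z$-feedback strategy} we mean a strategy in $\cA$ such that
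\begin{equation}\label{feedback}
c_t=e^{z(Y_t)}X_t,\qquad \sigma\pi_t=\Pi(z'(Y_t)),\qquad h_t=\bar h(z'(Y_t)).
\end{equation}
With this $h$, equation \eqref{Y} has a bounded continuous drift. It has a pathwise unique strong solution if $\nu>0$, by \cite{Zvonkin}, and a solution if $\nu=0$, by Peano's theorem. The wealth equation is then linear, with a positive solution. Hence a $z$-feedback strategy exists, and it is unique if $\nu>0$.

\subsection{A Verification Theorem for All Strategies}\label{sec:verif}

Fix $z\in\cZ$ and any $(c,\pi,h)\in\cA$. Write $p_t:=z'(Y_t)$, $\Pi_t:=\Pi(p_t)$, and $a_t:=e^{z(Y_t)}$, and define $A$ and $\bar w$ as in Lemma~\ref{lem:J}. Introduce
\begin{align*}
dN_t&=N_t\big[(r+\lambda\Pi_t-h_t)\,dt+\Pi_t\,dB_t\big],&&N_0=x,\\
dL_t&=L_t\big[(1-\gamma)\Pi_t\,dB_t-\chi\nu p_t\,dW_t\big],&&L_0=1.
\end{align*}
As $p$ and $\Pi$ are bounded, $L$ is a martingale. On each $\mathcal F_T$, we write $\Q$ for the measure with density $L_T$. Finally, let $\hat c:=c/N$ and
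\[
\Delta_t:=G(p_t)-g(h_t)p_t+(\psi-1)h_t\ge0,\qquad D_t:=\exp\Big(\frac1\psi\int_0^t\big(\cR[z](Y_s)-\Delta_s\big)ds\Big).
\]

\begin{lemma}\label{lem:factor}
We have $\E\int_0^\infty L_t\hat c_t\,dt\le1$ and
\begin{equation}\label{factor}
U^{c,h}=J^z(x,m)\,L^{1/\theta}\,D\,\hat c^{\,1-1/\psi}\,\bar w^{1/\psi}.
\end{equation}
For a $z$-feedback strategy, $\hat c=\bar w$ and $\Delta=0$.
\end{lemma}

\begin{proof}
Let $K_t:=\delta e^{-\delta t-\frac\kappa\psi\int_0^tM_sds}N_t^{1-1/\psi}\bar w_t^{-1/\psi}$. Then $U^{c,h}=K\hat c^{1-1/\psi}\bar w^{1/\psi}$ and $K_0=J^z(x,m)$. It\^o's formula gives
\begin{align*}
\psi\,d\log K&=\Big[a-\delta\psi-\kappa M+(\psi-1)\big(r+\lambda\Pi-h-\tfrac12\Pi^2\big)-(\beta-g(h))p-\alpha z''(Y)\Big]dt\\
&\qquad+(\psi-1)\Pi\,dB-\nu p\,dW,\\
\frac\psi\theta\,d\log L&=-\frac\chi2\Big[(\psi-1)^2\Pi^2-2(\psi-1)\rho\nu\Pi p+\nu^2p^2\Big]dt+(\psi-1)\Pi\,dB-\nu p\,dW.
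\end{align*}
In the difference, the stochastic integrals cancel, and the terms containing $\Pi$ add up to
\[
(\psi-1)\big[(\lambda-\chi\rho\nu p)\Pi-\tfrac\gamma2\Pi^2\big]=\tfrac12(\psi-1)\gamma\Pi^2 .
\]
By \eqref{k} and the second line of \eqref{H}, the difference is $(\cR[z](Y)-\Delta)\,dt$. This proves \eqref{factor}.

By Girsanov's theorem, $B$ has drift $(1-\gamma)\Pi-\chi\rho\nu p=\Pi-\lambda$ under $\Q$. Let $B^\Q:=B+\int(\lambda-\Pi)\,dt$. It\^o's formula yields
\begin{equation}\label{budget}
\frac{X_t}{N_t}+\int_0^t\hat c_s\,ds=1+\Lambda_t,\qquad\Lambda_t:=\int_0^t\frac{X_s}{N_s}(\sigma\pi_s-\Pi_s)\,dB^\Q_s .
\end{equation}
Thus $1+\Lambda$ is a nonnegative local martingale under $\Q$, and so a supermartingale. It follows that $\E\int_0^TL_t\hat c_t\,dt=\E^\Q\int_0^T\hat c_t\,dt\le1$ for every $T$. Under \eqref{feedback} we have $X=Ne^{-A}$, which gives the last assertion.
\end{proof}

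\begin{theorem}\label{thm:verif}
Let $\nu\ge0$ and $z\in\cZ$.
\begin{itemize}
\item[(i)] If $\cR[z]\le0$, then $\cJ(U^{c,h})\le J^z(x,m)$ for every $(c,\pi,h)\in\cA$. Equality can hold only for a $z$-feedback strategy.
\item[(ii)] If $\cR[z]\ge0$ and $z$ is bounded below, then every $z$-feedback strategy satisfies $\cJ(U^{c,h})\ge J^z(x,m)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Here $D\le1$. Lemmas~\ref{lem:J} and~\ref{lem:factor} and H\"older's inequality give
\[
\frac{\cJ(U^{c,h})}{J^z}\le\E\int_0^\infty LD\hat c^{1-1/\psi}\bar w^{1/\psi}dt\le\Big(\E\int_0^\infty L\hat c\,dt\Big)^{1-1/\psi}\Big(\E\int_0^\infty L\bar w\,dt\Big)^{1/\psi}\le1 .
\]
Suppose equality holds throughout. Then both expectations on the right equal $1$, and $\hat c=\bar w$ and $D=1$ a.e. In particular $\Delta=0$, so $h=\bar h(p)$. Also, $\E[L_Te^{-A_T}]=1-\E\int_0^TL\bar w\,dt\to0$.

Equation \eqref{budget} now reads $X/N=e^{-A}+\Lambda$, so $\Lambda\ge-e^{-A}$. Since $L\Lambda$ is a $\P$-supermartingale, $L_t\Lambda_t\ge-\E[L_Te^{-A_T}\mid\mathcal F_t]$, and the right side tends to $0$ in $L^1$ as $T\to\infty$. Hence $\Lambda\ge0$. Together with $\E[L_t\Lambda_t]\le0$, this gives $\Lambda=0$. Therefore $X=Ne^{-A}>0$, $\sigma\pi=\Pi$, and $c=N\bar w=aX$.

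(ii) Here $D\ge1$ and $\hat c=\bar w$, so $U^{c,h}\ge J^zL^{1/\theta}\bar w$. Apply the last assertion of Lemma~\ref{lem:J}.
\end{proof}

\section{The Main Results}\label{sec:main}

We first revisit the model without shocks and then turn to the general case.

\subsection{Aging and Healthcare without Shocks}

The parameter assumptions of \cite[Theorem 4.1]{AH} are
\begin{equation}\label{AHass}
\gamma>1/\psi,\qquad k>0,\qquad g(I(\psi-1))<\beta .
\end{equation}
Under \eqref{AHass}, \cite[Lemmas 4.1 and 4.2]{AH} provide an increasing, concave, $C^1$ function $u_0(m)\ge k+\kappa m$ such that $z_0(y):=\log u_0(e^y)$ solves \eqref{ODE} with $\nu=0$. By concavity,
\begin{equation}\label{z0}
0\le z_0'(y)\le1-\frac{u_0(0+)}{u_0(e^y)} .
\end{equation}

\begin{proposition}\label{prop:nu0}
Let $\nu=0$ and assume \eqref{AHass}. Then $v(x,m)=\delta^\theta\frac{x^{1-\gamma}}{1-\gamma}u_0(m)^{-\theta/\psi}$, and the strategy in \cite[Theorem 4.1]{AH} is optimal in all of $\cA$.
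\end{proposition}

\begin{proof}
That strategy is a $z_0$-feedback strategy. As $z_0\in\cZ$ and $z_0\ge\log k$, both parts of Theorem~\ref{thm:verif} apply.
\end{proof}

The case $\zeta=1$, also allowed in \cite{AH}, is the Merton problem. There $\kappa=0$, and for $k>0$ the same argument applies to $z\equiv\log k$, for any $\nu$.

\subsection{Aging and Healthcare with Shocks}

Recall that $p_*=\inf\{p>0:H(p)\le k\}$, with $\inf\emptyset=\infty$. If $(k,b)\ne(0,0)$, then $H(0)=0$ and $H'(0)=-b$ imply
\begin{equation}\label{p*=0}
p_*=0\quad\Longleftrightarrow\quad k>0\ \text{ or }\ k=0<b .
\end{equation}
If $0<p_*<\infty$, then $H(p_*)=k$ and $H'(p_*)\le0$.

\begin{lemma}\label{lem:ODE}
Let $\nu>0$, $(k,b)\ne(0,0)$, and $p_*<\infty$. Then \eqref{ODE} has a largest solution $z^*$ in $\cZ$. Its derivative $p:=(z^*)'$ is strictly positive, and
\[
p(-\infty)=p_*,\qquad p(+\infty)=1,\qquad \lim_{y\to\infty}(z^*(y)-y)=\log\kappa .
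\]
If $p_*=0$, then $e^{z^*(y)}\downarrow k$ as $y\downarrow-\infty$. If $p_*>0$, then $p-p_*\in L^1(-\infty,0)$.
\end{lemma}

\begin{proof}See Section~\ref{sec:proofODE}.\end{proof}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:pref} and~\ref{ass:g} hold, $\nu>0$, and $(k,b)\ne(0,0)$. For every $x,m>0$, the following statements hold for problem \eqref{problem}.
\begin{itemize}
\item[(i)] The problem is well-posed if and only if $p_*<\infty$, that is, if and only if $H(p)\le k$ for some $p>0$.
\item[(ii)] If $p_*<\infty$, then, with $u(m):=e^{z^*(\log m)}$,
\[
v(x,m)=\delta^\theta\frac{x^{1-\gamma}}{1-\gamma}u(m)^{-\theta/\psi}.
\]
\item[(iii)] If $p_*<\infty$, an optimal strategy exists if and only if
\begin{equation}\label{attain}
p_*=0\qquad\text{or}\qquad H'(p_*)\le\tfrac12\theta\nu^2p_* .
\end{equation}
It is then unique. With $E(m):=mu'(m)/u(m)$, it is given by
\[
c^*_t=u(M_t)X_t,\qquad \pi^*_t=\frac{\mu}{\gamma\sigma^2}+\frac{(\gamma-1)\rho\nu}{\gamma\sigma(\psi-1)}E(M_t),\qquad h^*_t=I\Big(\frac{\psi-1}{E(M_t)}\Big).
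\]
\end{itemize}
\end{theorem}

\begin{proof}See Sections~\ref{sec:proofwell} and~\ref{sec:proofattain}.\end{proof}

If $k>0$, then $p_*=0$, so a unique optimal strategy exists for all $\beta$, $\rho$, and $\nu>0$, however effective healthcare is. If $\gamma<1$, then $\theta>0$ and \eqref{attain} holds whenever the problem is well-posed.

The elasticity $E(m)$ of the consumption rate governs both healthcare and hedging. It is positive, so an agent with $\gamma>1$ holds more than Merton's proportion exactly when $\rho>0$, that is, when the stock tends to gain as mortality worsens. Since $E(m)\to1$ as $m\to\infty$, healthcare spending at high mortality approaches $I(\psi-1)$, regardless of $\nu$ and $\rho$.

\begin{remark}
The proof shows why \eqref{attain} can fail. When $p_*>0$, the feedback consumption rate falls like $m^{p_*}$ after favorable shocks. For $\gamma>1$, the paths on which consumption is postponed in this way carry a large weight in utility. Condition \eqref{attain} says that they are rare enough for their cost to disappear as the horizon grows.
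\end{remark}

\begin{remark}
Theorem~\ref{thm:main} concerns the utility of Definition~\ref{def:utility}. We do not claim that this coincides, on every consumption stream, with the constructions in \cite{HHJ} or \cite{Shigeta}. The case $k=b=0$ and preferences outside Assumption~\ref{ass:pref} are not treated.
\end{remark}

Finally, the solution of \cite{AH} is stable under small shocks.

\begin{proposition}\label{prop:limit}
Assume \eqref{AHass}, and write $u_\nu$ for the function $u$ in Theorem~\ref{thm:main}. Then
\[
\lim_{\nu\downarrow0}\ \sup_{m>0}\Big|\frac{u_\nu(m)}{u_0(m)}-1\Big|=0 .
\]
\end{proposition}

\begin{proof}See Section~\ref{sec:prooflimit}.\end{proof}

\section{Power Efficacy: An Illustration}\label{sec:power}

Take $g(h)=g_0h^q/q$ with $g_0>0$ and $q\in(0,1)$, the family calibrated in \cite{AH}. Let $\gamma>1$, $\nu>0$, and $b>0$. Then
\[
H(p)=-bp-C_1p^2+C_2\,p^{1/(1-q)},\qquad p\ge0,
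\]
with $C_1,C_2>0$. We vary $k$ through $\delta$ and $r$, which leaves $H$ unchanged.

If $q<1/2$, then $H(p)\to-\infty$, and the problem is well-posed for every $k\in\R$.

If $q>1/2$, as for the estimates $q\approx0.6$ in \cite{AH}, then $k_c:=\min_{p\ge0}H(p)$ is finite and negative. The problem is well-posed exactly when $k\ge k_c$. As $k\downarrow k_c$, the number $p_*$ increases to the smallest minimizer $p_c>0$, at which $H'(p_c)=0>\frac12\theta\nu^2p_c$. Hence there is $\eps>0$ such that no optimal strategy exists for $k\in[k_c,k_c+\eps)$. All three outcomes therefore occur.

If $q=1/2$ and $\rho=0$, the thresholds are explicit. In this case
\[
H(p)=-\beta p+\tfrac12\Theta p^2,\qquad\Theta:=\frac{2g_0^2-(\gamma-1)\nu^2}{\psi-1}.
\]
Suppose $\Theta>0$, and set
\[
k_c=-\frac{\beta^2}{2\Theta},\qquad k_1:=H\Big(\frac{\beta}{\Theta+|\theta|\nu^2/2}\Big)\in(k_c,0).
\]
The problem is ill-posed for $k<k_c$. It is well-posed without an optimal strategy for $k_c\le k<k_1$, and it has a unique optimal strategy for $k\ge k_1$.

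\appendix
\section{Proofs}\label{sec:proofs}

Below, $C$ denotes a positive constant that may change from line to line. We fix a smooth function $\varsigma:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

\subsection{Proofs of Lemma~\ref{lem:J} and Proposition~\ref{prop:consistent}}\label{sec:proofJ}

\begin{proof}[Proof of Lemma~\ref{lem:J}]
(i) If $L$ is a martingale, then $\E\int_0^TL_tw_t\,dt=\E[L_T\int_0^Tw_t\,dt]$ for every progressively measurable $w\ge0$. Thus
\begin{equation}\label{mass}
\E\int_0^\infty Lw\,dt=1\ \text{ for }w\in\cW,\qquad \E\int_0^TL\bar w\,dt=1-\E[L_Te^{-A_T}].
\end{equation}
For a local martingale, localization and monotone convergence show that both left sides are at most $1$.

Fix $w\in\cW$. If $\theta\in(0,1]$, H\"older's inequality gives $\E\int Lw^{1-\theta}\Xi^\theta dt\le(\E\int L\Xi\,dt)^\theta$. If $\theta<0$, Jensen's inequality for the probability measure $Lw\,dt\,d\P$ gives $\E\int Lw(\Xi/w)^\theta dt\ge(\E\int L\Xi\,dt)^\theta$. In either case, raise both sides to the power $1/\theta$.

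(ii) Take $w=\bar w$ on $[0,T]$, $w=e^{-A_T}$ on $(T,T+1]$, and $w=0$ afterwards. Then $w\in\cW$ and $\E\int Lw^{1-\theta}\bar w^\theta dt\ge\E\int_0^TL\bar w\,dt$, which tends to $1$.

(iii) Consider the measure $\mathbf m:=L\bar w\,dt\,d\P$ on the progressive $\sigma$-field. Its total mass is at most $1$, and
\[
\E\int_0^\infty Lw^{1-\theta}\bar w^\theta dt=\int(w/\bar w)^{1-\theta}d\mathbf m .
\]
Let $w^n_t:=-\frac{d}{dt}\big[e^{-A_t}\big(1\wedge(n+1-t)^+\big)\big]$. Then $w^n\in\cW$, $w^n=\bar w$ on $[0,n)$, and $w^n/\bar w\le1+a^{-1}\mathbf 1_{[n,n+1]}$. Since
\[
\int\big(a^{-1}\mathbf 1_{[n,n+1]}\big)^{1-\theta}d\mathbf m=\int_n^{n+1}\E[L_te^{-A_t}a_t^\theta]\,dt,
\]
the sequence $w^n/\bar w$ is bounded in the reflexive space $L^{1-\theta}(\mathbf m)$. It tends to $1$ pointwise, and hence weakly. By Mazur's lemma, a sequence of its finite convex combinations tends to $1$ in norm. As $\cW$ is convex, $\inf_{w\in\cW}\int(w/\bar w)^{1-\theta}d\mathbf m\le1$. This means $\cJ(L^{1/\theta}\bar w)\ge1$, and (i) gives equality.

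The last assertion follows from (ii), (iii), and \eqref{mass}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:consistent}]
Let
\[
\widehat V_t:=e^{-\theta(\delta t+\frac\kappa\psi\int_0^tM_sds)}(1-\gamma)V_t,\qquad a_t:=U^{c,h}_t\,\widehat V_t^{-1/\theta}.
\]
By \eqref{BSDE}, $\widehat V+\theta\int a\widehat V\,dt$ is a local martingale, and \eqref{AHbound} says that $a\ge k_0$. The process $a$ is locally integrable. Indeed, $\widehat V$ has locally bounded paths, and for $\theta>0$ it is a strictly positive supermartingale, whose paths are locally bounded away from zero. Hence $L:=e^{\theta A}\widehat V/\widehat V_0$ is a positive local martingale, and $U^{c,h}=\widehat V_0^{1/\theta}L^{1/\theta}\bar w$. It remains to show that $\cJ(L^{1/\theta}\bar w)=1$.

Since $M_t\le me^{\beta t}$, we have $\E[\sup_{s\le t}\widehat V_s]<\infty$. If $\theta<0$, this makes $L$ a martingale, and Lemma~\ref{lem:J} applies. If $\theta>0$, the process $e^{-A}L+\int L\bar w\,dt$ is a local martingale and $e^{-A}L\le\widehat V/\widehat V_0$. Dominated and monotone convergence along a localizing sequence give
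\[
\E\int_0^TL\bar w\,dt=1-\E[e^{-A_T}L_T]\ge1-e^{-k_0T}.
\]
Thus Lemma~\ref{lem:J}(ii) applies.
\end{proof}

\subsection{Derivation of Lemma~\ref{lem:ODE}}\label{sec:proofODE}

In Sections~\ref{sec:proofODE}--\ref{sec:proofattain}, we assume $\nu>0$ and $(k,b)\neq(0,0)$. For $\eps\in[0,1]$, consider the penalized equation
\begin{equation}\label{pen}
\cR[z]=\eps e^{-z}.
\end{equation}
A $C^2$ solution is $C^3$, and $p=z'$ satisfies $\alpha p''-H'(p)p'=(e^z+\eps e^{-z})p-\kappa e^y$. Consequently,
\begin{equation}\label{extrema}
p\le\kappa e^{y-z}\ \text{ at local maxima of }p,\qquad p\ge\frac{\kappa e^y}{e^z+\eps e^{-z}}>0\ \text{ at local minima of }p.
\end{equation}
These bounds do not involve $H$, which is why its growth causes no trouble. Let $\ell(y):=\log(1+e^y)$.

\begin{lemma}\label{lem:pen}
For each $\eps\in(0,1]$, equation \eqref{pen} has a nondecreasing solution $z_\eps\in\cZ$ that is bounded below and satisfies $z_\eps\le\ell+C_0$, with $C_0$ independent of $\eps$. If $\liminf_{\eps\downarrow0}z_\eps(y)>-\infty$ for every $y$, then along some sequence $\eps\downarrow0$, $z_\eps$ converges in $C^2_{\rm loc}$ to a nondecreasing solution of \eqref{ODE}.
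\end{lemma}

\begin{proof}
Write $\Phi(z):=e^z-\eps e^{-z}$. As $0<\ell'<1$ and $0<\ell''\le\frac14$, for any constant $K$,
\[
\cR[\ell+K]-\eps e^{-\ell-K}=e^K(1+e^y)-\frac{\eps e^{-K}}{1+e^y}-\kappa e^y+O(1),
\]
where the bounded term does not depend on $K$ or $\eps$. This expression is nonnegative on $\R$ for a large $K=C_0$ independent of $\eps$. It is nonpositive on $\R$ for $K=-C_\eps$ with $C_\eps>0$ large. Set $z^+:=\ell+C_0$, $z^-:=\ell-C_\eps$, and $P:=\max\{1,\kappa e^{C_\eps}\}$. Choose a bounded $\widetilde H\in C^1(\R)$ that equals $H$ on $[0,P]$.

For $f\in C^1([-n,n])$, let $\widetilde f:=(f\vee z^-)\wedge z^+$, and let $z$ solve the linear problem
\[
\alpha z''-z=\Phi(\widetilde f)-\widetilde f-k-\kappa e^y+\widetilde H(f'),\qquad z'(\pm n)=\ell'(\pm n).
\]
The right side is bounded uniformly in $f$, so Schauder's theorem gives a fixed point $z$. At a positive maximum of $z-z^+$, we would have $z'=\ell'$, even at an endpoint. The equation would then give $\alpha(z-z^+)''\ge z-z^+>0$, which is impossible. So $z\le z^+$, and likewise $z\ge z^-$.

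Thus $z$ solves \eqref{pen} on $[-n,n]$ with $\widetilde H$ in place of $H$. By \eqref{extrema} and the boundary conditions, $0<z'\le P$, so $z$ solves \eqref{pen} itself. Letting $n\to\infty$ and using the Arzel\`a-Ascoli theorem, we obtain $z_\eps$.

Under the hypothesis of the last assertion, the functions $z_\eps$ are bounded on $[-n-1,n+1]$, uniformly for small $\eps$. The mean value theorem gives points in $[-n-1,-n]$ and $[n,n+1]$ where $z_\eps'$ is uniformly bounded. Between these points, \eqref{extrema} bounds $z_\eps'$, and then \eqref{pen} bounds $z_\eps''$. A diagonal subsequence converges in $C^1_{\rm loc}$, and by \eqref{pen} in $C^2_{\rm loc}$.
\end{proof}

\begin{lemma}\label{lem:sub}
Let $\bar p>0$. Suppose that $H(\bar p)<k$, or that $H(\bar p)=k$ and $H'(\bar p)\le0$. Then there is $\underline z\in\cZ$ with $\cR[\underline z]\le0$ such that $\underline z(y)-\bar py$ is bounded on $(-\infty,0]$ and $\underline z(y)-y$ is bounded on $[0,\infty)$.
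\end{lemma}

\begin{proof}
Choose $t_0>0$ such that $H(\bar p+t)-k\le\alpha\bar pt/2$ for $t\in[0,t_0]$. Given $y_1\in\R$, put $\eta:=t_0e^{-\bar p(y_1+1)}$, and let $\varphi$ be a primitive of
\[
\varphi'(y):=1+\varsigma(y-y_1)\big(\bar p-1+\eta e^{\bar py}\big).
\]
For $y\le y_1$, we have $\varphi'=\bar p+t$ and $\varphi''=\bar pt$ with $t=\eta e^{\bar py}\le t_0$. Therefore
\[
\cR[\varphi]-e^\varphi\le-\tfrac12\alpha\bar p\eta e^{\bar py}\qquad\text{for }y\le y_1.
\]
The functions $\varphi'$ and $\varphi''$ are bounded independently of $y_1$. Hence, for $y_1$ large, $\cR[\varphi]-e^\varphi\le-\kappa e^y/2$ for $y\ge y_1$. Now $e^\varphi\le Ce^{\bar py}$ on the first region and $e^\varphi\le Ce^y$ on the second. So $\underline z:=\varphi-K$ satisfies $\cR[\underline z]\le0$ for a large constant $K$.
\end{proof}

\begin{lemma}\label{lem:slope}
If $p_*\in(0,\infty]$, every nondecreasing $C^2$ solution $z$ of \eqref{ODE} satisfies $z'(y)\ge p_*-\frac\kappa\alpha e^y$ on $\R$. In particular, there is no such solution if $p_*=\infty$.
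\end{lemma}

\begin{proof}
Let $f(y):=z'(y)+\frac\kappa\alpha e^y>0$, so that $\alpha f'=e^z+H(z')-k$. Since $H\ge k$ on $[0,p_*)$, we have $f'>0$ wherever $f<p_*$. Suppose that $P:=f(y_0)<p_*$ for some $y_0$. Then $0\le z'\le f\le P$ on $(-\infty,y_0]$.

By \eqref{p*=0}, either $k<0$, or $k=0$ and $H'(0)>0$. In both cases there is $\eta>0$ with $H(p)-k\ge\eta p$ on $[0,P]$. Integration gives
\[
\alpha P\ge\int_y^{y_0}e^{z(t)}dt+\eta\big(z(y_0)-z(y)\big),\qquad y\le y_0.
\]
So $z$ is bounded below and $e^z$ is integrable at $-\infty$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ODE}]
Lemma~\ref{lem:sub} applies with $\bar p=p_*$ if $p_*>0$. By \eqref{p*=0}, it applies with every small $\bar p>0$ if $p_*=0$. For each resulting $\underline z$, Theorem~\ref{thm:verif} gives $J^{z_\eps}\le J^*\le J^{\underline z}$ everywhere, so $\underline z\le z_\eps$. Lemma~\ref{lem:pen} then yields a nondecreasing solution $z^*$ of \eqref{ODE} such that, for all these $\underline z$,
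\begin{equation}\label{sandwich}
\underline z\le z^*\le\ell+C_0\qquad\text{and}\qquad J^{z^*}\le J^* .
\end{equation}
Let $p:=(z^*)'\ge0$. A zero of $p$ would be a local minimum, so $p>0$ by \eqref{extrema}.

\emph{Behavior at $+\infty$.} By \eqref{sandwich}, $z^*-y$ is bounded on $[0,\infty)$. The mean value theorem and \eqref{extrema} show that $p$ is bounded there. Hence $f:=\kappa e^{y-z^*}$ is Lipschitz there, and $\alpha p'=e^{z^*}(1-f)+O(1)$. If $f$ did not tend to $1$, then $1-f$ would keep its sign and stay away from zero on intervals of fixed length tending to $+\infty$. The increments of $p$ over these intervals would be unbounded. So $f\to1$, that is, $z^*-y\to\log\kappa$. The mean value theorem now gives $y_n\in(n,n+1)$ with $p(y_n)\to1$. Applying both bounds in \eqref{extrema} on $[y_n,y_{n+1}]$ gives $p(+\infty)=1$.

\emph{Behavior at $-\infty$ when $p_*=0$.} As $\bar p$ is arbitrarily small, \eqref{sandwich} gives $z^*(y)/y\to0$. Hence $\liminf_{y\to-\infty}p(y)=0$ and $\kappa e^{y-z^*}\to0$. By \eqref{extrema}, $p(-\infty)=0$. By \eqref{ODE}, $\alpha p'$ converges to $\lim_{y\to-\infty}e^{z^*}-k$, and this limit must be zero.

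\emph{Behavior at $-\infty$ when $p_*>0$.} By Lemma~\ref{lem:slope}, the negative part of $p-p_*$ is integrable on $(-\infty,0)$. By \eqref{sandwich},
\[
\int_y^0(p-p_*)\,dt=z^*(0)-z^*(y)+p_*y\le C\qquad\text{for }y\le0.
\]
So $p-p_*\in L^1(-\infty,0)$. By \eqref{ODE}, $p'$ is bounded on $\{y\le0:|p(y)-p_*|\le1\}$. Together with integrability, this forces $p(-\infty)=p_*$.

We have shown that $z^*\in\cZ$. Theorem~\ref{thm:verif}(i) and \eqref{sandwich} now give
\begin{equation}\label{value}
J^*=J^{z^*}.
\end{equation}
Any solution $z\in\cZ$ of \eqref{ODE} satisfies $J^*\le J^z$, and hence $z\le z^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i) and (ii)}\label{sec:proofwell}

If $p_*<\infty$, then \eqref{value} gives well-posedness and part (ii).

Now let $p_*=\infty$, and suppose that $J^*(x,m)<\infty$ for some $(x,m)$. Put $y_0:=\log m$. By Theorem~\ref{thm:verif}(ii), there is $K>0$ such that $z_\eps(y_0)\ge-K$ for all $\eps$. We propagate this bound to the left.

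Since $H\ge k$ on $[0,\infty)$, equation \eqref{pen} gives $\alpha z_\eps''\ge-\eps e^{-z_\eps}-\kappa e^y$. For $\eps<e^{-K}$, the set $S_\eps:=\{y\le y_0:z_\eps(y)\ge\log\eps\}$ is an interval containing $y_0$. For $y\in S_\eps$, monotonicity gives $\alpha z_\eps''\ge-1-\kappa e^{y_0+1}$ on $[y,y+1]$. Taylor's formula and $z_\eps\le\ell+C_0$ then yield
\[
z_\eps(y)+z_\eps'(y)\le z_\eps(y+1)+\frac{1+\kappa e^{y_0+1}}{2\alpha}\le K_1,
\]
with $K_1>0$ independent of $\eps$ and $y$. Thus $e^y(K_1-z_\eps(y))$ is nondecreasing on $S_\eps$, and
\[
z_\eps(y)\ge K_1-(K_1+K)e^{y_0-y},\qquad y\in S_\eps .
\]
Fix $y\le y_0$. For small $\eps$, the right side exceeds $\log\eps$ on all of $[y,y_0]$, so continuity gives $y\in S_\eps$. Hence $\liminf_{\eps\downarrow0}z_\eps(y)>-\infty$. For $y\ge y_0$, the same holds by monotonicity. Lemma~\ref{lem:pen} now produces a nondecreasing solution of \eqref{ODE}, which contradicts Lemma~\ref{lem:slope}.\qed

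\subsection{Proof of Theorem~\ref{thm:main}(iii)}\label{sec:proofattain}

Write $z=z^*$. By \eqref{value} and Theorem~\ref{thm:verif}(i), the only possible optimizer is the $z$-feedback strategy, which is the one displayed in the theorem. For this strategy, $U^{c,h}=J^zL^{1/\theta}\bar w$ with $a=e^{z(Y)}$, by Lemma~\ref{lem:factor}. We must therefore show that
\[
\cJ(L^{1/\theta}\bar w)=1\quad\Longleftrightarrow\quad\eqref{attain}\text{ holds}.
\]
If $k>0$, both statements hold, since $p_*=0$ and $a\ge k$. So assume $k\le0$.

By Girsanov's theorem and \eqref{H'}, $dY=\varrho(Y)\,dt+\nu\,dW^\Q$ for a $\Q$-Brownian motion $W^\Q$, where $\varrho:=-H'(z')$ is bounded. Let
\[
\cL:=\alpha\partial_y^2+\varrho\,\partial_y,\qquad \varrho_*:=\varrho(-\infty)=-H'(p_*).
\]
By Lemma~\ref{lem:ODE}, one of two cases holds.
\begin{itemize}
\item[(A)] $p_*=0$. Then $\varrho_*=b>0$, and $z(y)/y\to0$ as $y\to-\infty$.
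\item[(B)] $p_*>0$. Then $\varrho_*\ge0$, and $z(y)-p_*y$ is bounded on $(-\infty,0]$. Also $\varrho-\varrho_*\in L^1(-\infty,0)$, because $H'$ is differentiable at $p_*$.
\end{itemize}

\textbf{Sufficiency of \eqref{attain}.} Define
\[
\Psi(y):=1+\int_y^\infty\varsigma(t)\exp\Big(\frac1\alpha\int_t^0\varrho(s)\,ds\Big)dt .
\]
In both cases, $\Psi(-\infty)=\infty$. The function $\cL\Psi$ is continuous and vanishes outside $[0,1]$, so $\cL\Psi\le Ce^z$. Hence $e^{-A}(\Psi(Y)+C)$ is a positive local supermartingale under $\Q$, and
\begin{equation}\label{Lyap}
K:=\sup_{t\ge0}\E\big[L_te^{-A_t}\Psi(Y_t)\big]<\infty .
\end{equation}

Suppose $\theta>0$. For each $\eta>0$, there is $C_\eta$ with $1\le\eta\Psi+C_\eta e^z$ on $\R$. Therefore
\[
\E[L_te^{-A_t}]\le\eta K+C_\eta\E[L_t\bar w_t].
\]
The last term is integrable in $t$, so $\liminf_{t\to\infty}\E[L_te^{-A_t}]=0$. By \eqref{mass}, Lemma~\ref{lem:J}(ii) applies.

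Suppose $\theta<0$. By \eqref{Lyap} and Lemma~\ref{lem:J}(iii), it suffices to show that $e^{\theta z}\le C\Psi$. As $z$ is increasing and $\Psi\ge1$, only $y\to-\infty$ matters. In case (A), $\Psi$ grows exponentially there, while $e^{\theta z}=e^{o(|y|)}$. In case (B), condition \eqref{attain} reads $\varrho_*/\alpha\ge|\theta|p_*$. For $y\le-1$, it follows that
\[
e^{\theta z(y)}\le Ce^{-|\theta|p_*y}\le Ce^{-\varrho_*y/\alpha}\le C\Psi(y),
\]
where the last step uses $\varrho-\varrho_*\in L^1(-\infty,0)$.

\medskip
\textbf{Necessity of \eqref{attain}.} If \eqref{attain} fails, we are in case (B), with $\theta<0$ and $\varrho_*/\alpha<|\theta|p_*$. We first construct $Z\in C^2(\R)$ such that
\begin{equation}\label{Z}
Z>1,\qquad Z'/Z\text{ is bounded},\qquad \cL Z\ge|\theta|e^zZ\big(Z^{1/|\theta|}-1\big).
\end{equation}
Comparing both sides as $t\downarrow0$ and as $t\uparrow\infty$, we find a constant $C_\theta$ such that
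\begin{equation}\label{elem}
|\theta|(1+t)\big((1+t)^{1/|\theta|}-1\big)\le C_\theta\,t\big(1+t^{1/|\theta|}\big),\qquad t\ge0 .
\end{equation}
Choose $j_0,\eta>0$ with $\varrho_*/\alpha+3\eta\le j_0<|\theta|p_*$, and put $c_0:=\alpha j_0\eta/2$. For a constant $j_1>0$ to be fixed below, let
\[
j(y):=j_0+j_1e^{\eta y}+e^y,\qquad\Gamma(y):=\exp\Big(-\int_0^yj(t)\,dt\Big).
\]
Since $j'\le\eta j+e^y$,
\begin{equation}\label{LGamma}
\frac{\cL\Gamma}{\Gamma}=\alpha(j^2-j')-\varrho j\ge\alpha j\Big(j-\eta-\frac\varrho\alpha\Big)-\alpha e^y .
\end{equation}
Fix $y_0$ so that $\varrho\le\varrho_*+\alpha\eta$ and $\alpha e^y+C_\theta e^z\le c_0$ on $(-\infty,y_0]$. On this half-line, the first term on the right of \eqref{LGamma} is at least $2c_0$, for any $j_1$. On $[y_0,\infty)$, once $j_1$ is large, that term is at least $\alpha j^2/2\ge\alpha j_1e^{\eta y_0}e^y$, while $\alpha e^y+C_\theta e^z+c_0\le Ce^y$. We can thus fix $j_1$ such that
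\[
\cL\Gamma\ge(C_\theta e^z+c_0)\Gamma\qquad\text{on }\R .
\]
The function $e^z\Gamma^{1/|\theta|}$ is bounded. At $-\infty$ this follows from $j_0<|\theta|p_*$, and at $+\infty$ from the superexponential decay of $\Gamma$. Take $\eps>0$ so small that $C_\theta e^z(\eps\Gamma)^{1/|\theta|}\le c_0$, and set $Z:=1+\eps\Gamma$. Then
\[
\cL Z\ge C_\theta e^z\,\eps\Gamma\big(1+(\eps\Gamma)^{1/|\theta|}\big),
\]
and \eqref{elem} gives the inequality in \eqref{Z}. Finally, $|Z'/Z|\le j\min\{1,\eps\Gamma\}$ is bounded.

Now put $\tilde a:=aZ(Y)^{1/|\theta|}$, $\tilde A_t:=\int_0^t\tilde a_s\,ds$, and $\tilde w:=\tilde ae^{-\tilde A}$. By It\^o's formula and \eqref{Z},
\[
\Big(\frac{\bar w_t}{\tilde w_t}\Big)^\theta=Z(Y_t)e^{-|\theta|(\tilde A_t-A_t)}\ge Z(Y_0)\,\mathcal E_t,
\]
where $\mathcal E$ is the stochastic exponential of $\int\nu(Z'/Z)(Y)\,dW^\Q$. Its integrand is bounded, so $\tilde L:=L\mathcal E$ is a $\P$-martingale. Since $\theta<0$, the last display gives $L^{1/\theta}\bar w\le Z(Y_0)^{1/\theta}\tilde L^{1/\theta}\tilde w$. Lemma~\ref{lem:J}(i) then yields
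\[
\cJ(L^{1/\theta}\bar w)\le Z(Y_0)^{1/\theta}<1 .
\]
Hence no optimal strategy exists.\qed

\subsection{Proof of Proposition~\ref{prop:limit}}\label{sec:prooflimit}

Write $H_\nu$ and $\cR_\nu$ to show the dependence on $\nu$. Then $H_\nu\to H_0$ uniformly on $[0,1]$ as $\nu\downarrow0$. By \eqref{z0}, $z_0'$ takes values in $[0,1]$ and vanishes at $-\infty$, so it is uniformly continuous on each half-line $(-\infty,y]$. Also, $e^{z_0}\ge k+\kappa e^y$. Given $\eta>0$, mollifying $z_0$ therefore produces a smooth $\varphi$ with $\varphi''$ bounded and
\[
0\le\varphi'\le1,\qquad|\varphi-z_0|\le\eta,\qquad|H_0(\varphi')-H_0(z_0')|\le\eta e^{z_0}.
\]
Fix $\eps>0$. As $\cR_0[z_0]=0$,
\[
e^{-z_0}\cR_\nu[\varphi\pm\eps]=e^{\pm\eps+\varphi-z_0}-1+e^{-z_0}\big(H_\nu(\varphi')-H_0(z_0')-\tfrac12\nu^2\varphi''\big).
\]
Choose first $\eta<\eps$ small, and then $\nu$ small. We obtain $\cR_\nu[\varphi-\eps]\le0\le\cR_\nu[\varphi+\eps]$ on $\R$. Since $\varphi$ is bounded below, Theorem~\ref{thm:verif} and \eqref{value} give $|\log u_\nu(e^y)-\varphi(y)|\le\eps$ for all $y$. Hence $|\log u_\nu-\log u_0|\le2\eps$ for all small $\nu$.\qed

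\end{document}
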